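\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\words}{\mathbf{2}^*}
\newcommand{\p}{\mathtt{p}}
\newcommand{\q}{\mathtt{q}}
\newcommand{\leqct}{\leq_{\mathrm{ct}}}
\newcommand{\eqct}{=_{\mathrm{ct}}}
\newcommand{\PR}{\mathit{PR}}
\newcommand{\MaxR}[1]{\mathit{Max}^{#1}_{\mathit{Rec}}}
\newcommand{\MaxP}[1]{\mathit{Max}^{#1}_{\mathit{PR}}}
\newcommand{\card}{\mathit{card}}
\newcommand{\ind}{\mathit{index}}
\newcommand{\Church}{\mathit{Church}}

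\begin{document}
\title{Kolmogorov Complexity of Iterators,\\ Cardinals and Indexes: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
A program can describe an integer by means of a Church iterator, the
cardinal of a recursively enumerable set, or the index of a recursively
enumerable equivalence relation. Ferbus-Zanda and Grigorieff proved that
the resulting Kolmogorov complexities on $\N$, and their variants for
signed representations, agree up to additive constants with complexities
defined by halting or infinite computations with oracle $\emptyset$,
$\emptyset'$ or $\emptyset''$. We give a short, self-contained proof of
all their equalities, relative to any oracle. The original proof has two
constructions which simulate an oracle machine and repair its errors.
Both are replaced by explicit formulas in a function of one simple kind,
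the least witness of a $\Sigma^0_2$ statement.
\end{abstract}

\section{Introduction}

\begin{notation}
For $f,g:\N\to\N\cup\{\infty\}$, we write $f\leqct g$ if $f\leq g+c$ for
some $c\in\N$, and $f\eqct g$ if moreover $g\leqct f$.
\end{notation}

\begin{definition}
By a \emph{basic set} we mean $\N$, $\Z$, the set of words over a non
empty, at most countable alphabet, or a product of one or more (finitely
many) such sets. Any two basic sets can be identified through a recursive
bijection.
\end{definition}

\begin{notation}
Throughout, $\X,\Y$ are basic sets, $\words$ is the set of binary words,
$A\subseteq\N$ is an arbitrary oracle and $A'$ is its jump. The families
of partial $A$-recursive functions from $\words$ to $\N$ and to $\Z$ are
$\PR^A_\N$ and $\PR^A_\Z$. For $W\subseteq\Y\times\X$ we put
$W_y=\{x:(y,x)\in W\}$.
\emph{A partial function into $\N$ is given the value $\infty$ wherever it
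is undefined.}
\end{notation}

\subsection{The theorem of Ferbus-Zanda and Grigorieff}

Ferbus-Zanda \& Grigorieff, 2008 \cite{FG08}, study three ways to view an
integer $n$:
\begin{itemize}
\item as the functional $f\mapsto f^{(n)}$ (Church, 1933 \cite{church}),
\item as a set with $n$ elements (Russell, 1908 \cite{russell}),
\item as an equivalence relation with $n$ classes.
\end{itemize}
When these objects are produced by binary programs with oracle $A$, one
obtains families $\Church^A$, $\card^A$, $\ind^A$ of partial functions
$\words\to\N$ (cf.\ Defs.~\ref{def:church}, \ref{def:card},
\ref{def:index}). Taking differences gives three $\Z$-valued families,
marked with $\Delta$. Positive and negative iteration of injective
functions gives a fourth one, $\Z\Church^A$. Each family determines a
complexity on $\N$, written $K^A_{\card}$, $K^A_{\Delta\card}$, and so on.

These are to be compared with plain Kolmogorov complexity $K^A$ and with
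its variant $K^A_{\max}$ for infinite computations (Becher, Daicz \&
Chaitin, 2001 \cite{BDC}; Ferbus-Zanda \& Grigorieff \cite{FGmax}).

\begin{theorem}[Main result, \cite{FG08}]\label{thm:main}
For every oracle $A$, every underlying basic set $\X$, and each of the
three notions of effective functional in Def.~\ref{def:functional}, the
following equalities hold on $\N$:
\begin{gather*}
K^A_{\Church}\ \eqct\ K^A_{\Z\Church}\ \eqct\ K^A_{\Delta\Church}\ \eqct\ K^A,\\
\begin{aligned}
K^A_{\card}&\eqct K^A_{\max}, &\qquad K^A_{\Delta\card}&\eqct K^{A'},\\
K^A_{\ind}&\eqct K^{A'}_{\max}, &\qquad K^A_{\Delta\ind}&\eqct K^{A''}.
\end{aligned}
\end{gather*}
\end{theorem}

The case $A=\emptyset$ is Thm.~1.4 of \cite{FG08}. The three lines are
proved below as Thms.~\ref{thm:church}, \ref{thm:card} and
\ref{thm:Kindex}.

The difficulty is to eliminate the jump, that is, to turn a description
which uses $A'$ into sets or relations enumerated with $A$ alone. In
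\cite{FG08} this is done twice, for differences (Thm.~6.12) and for
indexes (Thm.~9.5). Each time, a machine is run on approximations of $A'$,
and a construction by stages cancels the output caused by wrong answers.
The preliminary version, 2002 \cite{FG02}, is briefer, but it too restarts
simulations, by Chaitin's ``harmless overshoot'' technique. It treats an
ordinal representation in place of indexes and has no counterpart of
$\Delta\ind$. We know of no other proof.

\subsection{A normal form and its two uses}

Our proof has no stages and no errors to cancel. The statement that a
computation with oracle $A'$ halts is $\Sigma^{0,A}_2$. Its least witness
$\kappa\in\N\cup\{\infty\}$ can be approximated from below with oracle $A$
(Lemma~\ref{l:normal}). Both hard steps follow at once.
\begin{itemize}
\item \emph{Differences.} With a suitable coding of witnesses, the output
of the computation is
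$\kappa-(\lfloor\sqrt\kappa\rfloor^2+\lfloor\sqrt\kappa\rfloor)$, and both
terms are approximable from below.
\item \emph{Indexes.} Draw the graph of $\kappa$ as a function of the
input. Make each point of the graph a class, and make the region under the
graph one more class. The index is then one plus the number of inputs on
which the computation halts.
\end{itemize}
We also obtain the optimal functions of the seven families directly from
those which define $K^A$ and $K^A_{\max}$. Thus neither the theory of
self-enumerated systems of \cite{FG08} nor any enumeration or comparison
theorem for functionals is needed.

The ingredients are classical, and our contribution is the way they are
used. Least witnesses give the usual proof that finiteness of r.e.\ sets
is $\Sigma^0_2$-complete; they occur for that purpose in
\cite[Prop.~8.4]{FG08}. Lemma~\ref{l:normal} is modelled on Kleene's
normal form. Its relatives include Van der Mude's normal form for limit
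computations \cite{mude}, and the description of computations with
finitely many mind changes by closed choice on $\N$ (Brattka, de Brecht \&
Pauly, 2012 \cite{BBP}). Coding by the excess over a square is an old
device (cf.\ Robinson, 1947 \cite{robinson}). So is collapsing an r.e.\ set
to one class (cf.\ Gao \& Gerdes, 2001 \cite{GG}), and the relations built
in \cite{FG08} also consist of one large class and singletons. For the
easy parts, namely $K^A_{\card}$ and the evaluation of an iterator at the
successor function, we follow \cite{FG02,FG08}.

\subsection{Road map}

\S\ref{s:setting} defines the complexity of a family of functions.
\S\ref{s:max} deals with infinite computations and proves the normal form.
\S\ref{s:card}, \ref{s:index} and \ref{s:church} treat cardinals, indexes
and iterators. We assume only elementary recursion theory \cite{rogers}
and Kolmogorov's invariance theorem.

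\section{Kolmogorov complexity of a family of functions}\label{s:setting}

\begin{definition}\label{def:K}
Let $\mathcal F$ be a family of partial functions $\words\to\Z$.

\noindent\textbf{1.} For $F\in\mathcal F$ and $n\in\N$, let
$K_F(n)=\min\{|\p|:F(\p)=n\}$, with $\min\emptyset=\infty$.

\noindent\textbf{2.} A function $U\in\mathcal F$ is \emph{optimal} if
$K_U\leqct K_F$ for all $F\in\mathcal F$. Then $K_U$, which is unique up to
$\eqct$, is the \emph{complexity of $\mathcal F$}.

\noindent\textbf{3.} $\Delta\mathcal F=\{F-G:F,G\in\mathcal F\}$, where
$F-G$ is defined exactly where $F$ and $G$ both are.
\end{definition}

The invariance theorem (Kolmogorov, 1965 \cite{kolmogorov}) states that
$\PR^A_\N$ has an optimal function. The complexity of this family is $K^A$.

The complexities of \cite{FG08} are defined through ``good universal''
functions. Such a function simulates each member of its family with a
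bounded increase in program length, so it is optimal. Hence
Def.~\ref{def:K} gives the same complexities, restricted to $\N$ in the
case of $\Z$-valued families, as they are in \cite[Thm.~1.4]{FG08}.

\begin{lemma}[Extension lemma]\label{l:ext}
Let $\mathcal F\subseteq\mathcal G$. Suppose that for each
$G\in\mathcal G$ there is $F\in\mathcal F$ such that $F(\p)=G(\p)$ whenever
$G(\p)\in\N$. Then any $U$ optimal in $\mathcal F$ is optimal in
$\mathcal G$.
\end{lemma}
\begin{proof}
$K_U\leqct K_F\leq K_G$.
\end{proof}

For instance, discarding negative values shows that $\PR^A_\Z$ also has
complexity $K^A$.

\section{Infinite computations and the jump}\label{s:max}

\subsection{Maxima of recursive sequences}

\begin{definition}
For a partial function $f:\Y\times\N\to\N$, let $(\max f)(y)$ be the
greatest value of $t\mapsto f(y,t)$, undefined if there is no greatest
value. Taking $\Y=\words$, the functions $\max f$ with $f$ total (resp.\
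partial) $A$-recursive form the family $\MaxR{A}$ (resp.\ $\MaxP{A}$).
\end{definition}

\begin{proposition}\label{p:semi}
For $F:\Y\to\N\cup\{\infty\}$, the following are equivalent:
\begin{enumerate}
\item[i.] $F=\max f$ for some total $A$-recursive $f$;
\item[ii.] the set $\{(y,n):n<F(y)\}$ is $A$-r.e.;
\item[iii.] for some $A$-r.e.\ set $W\subseteq\Y\times\X$, we have
$F(y)=\card(W_y)$ for all $y$.
\end{enumerate}
We call such an $F$ \emph{lower $A$-semicomputable}.
\end{proposition}
\begin{proof}
$i\Rightarrow ii$. We have $n<F(y)$ if and only if $\exists t\ n<f(y,t)$.

\noindent $ii\Rightarrow iii$. Identify $\X$ with $\N$ and let $W$ be the
set in $ii$.

\noindent $iii\Rightarrow i$. Let $f(y,t)$ count the points of $W_y$
enumerated within $t$ steps.
\end{proof}

\begin{proposition}\label{p:max}\leavevmode\\
\textbf{1.} If $F\in\MaxR{A}$ and $h:\N\to\N$ is total recursive,
nondecreasing and unbounded, then $h\circ F\in\MaxR{A}$.\\
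\textbf{2.} $\MaxR{A}\subseteq\PR^{A'}_\N$.\\
\textbf{3.} $\MaxR{A}$ and $\MaxP{A}$ have a common optimal function.
Their complexity is denoted $K^A_{\max}$.
\end{proposition}
\begin{proof}
1. $h\circ\max f=\max(h\circ f)$.

\noindent 2. By $ii$, oracle $A'$ decides whether $n<F(\p)$. Search for
the first $n$ for which this fails.

\noindent 3. Let $(W^e)_{e\in\N}$ be a standard enumeration of the
$A$-r.e.\ subsets of $\words\times\N$. Put $U(0^e1\p)=\card(W^e_\p)$ and
$U(0^e)=0$. By $iii$, $U$ belongs to $\MaxR{A}$ and is optimal there. If
$f$ is partial $A$-recursive, then
\[
\p\mapsto\card\{n:\exists t\ (f(\p,t)\text{ is defined and }n<f(\p,t))\}
\]
is in $\MaxR{A}$ and extends $\max f$. Apply Lemma~\ref{l:ext}.
\end{proof}

\subsection{The least witness normal form}

We start from one direction of Post's theorem, with its proof.

\begin{fact}[Post]\label{f:post}
If $G:\Y\to\Z$ is partial $A'$-recursive, there is a relation $Q$ with
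$A$-r.e.\ complement such that
$G(y)=z\Leftrightarrow\exists u\in\N\ Q(y,z,u)$.
\end{fact}
\begin{proof}
Fix an oracle machine for $G$. Let $Q(y,z,u)$ say that $u$ codes a number
$t$ and a halting run with input $y$ and output $z$, in which every query
answered ``yes'' is enumerated in $A'$ within $t$ steps, and no query
answered ``no'' is in $A'$. The last clause has an $A$-r.e.\ negation and
the others are $A$-recursive.
\end{proof}

\begin{lemma}[Normal form]\label{l:normal}
Let $h(k)=\lfloor\sqrt k\rfloor^2+\lfloor\sqrt k\rfloor$. For every partial
$A'$-recursive $G:\Y\to\Z$ there is a lower $A$-semicomputable $\kappa$,
finite exactly on the domain of $G$, such that
\[
G=\kappa-h\circ\kappa .
\]
\end{lemma}
\begin{proof}
Put $z_k=k-h(k)$ and $u_k=\lfloor\sqrt k\rfloor-|z_k|$. As $k$ goes from
$m^2$ to $m^2+2m$, the number $z_k$ goes from $-m$ to $m$. Hence
$k\mapsto(z_k,u_k)$ maps $\N$ onto $\Z\times\N$. With $Q$ as in
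Fact~\ref{f:post}, set
\[
\kappa(y)=\min\{k:Q(y,z_k,u_k)\}.
\]
Then $\kappa(y)$ is finite if and only if $G(y)$ is defined, and in that
case $G(y)=z_{\kappa(y)}$. Finally, $n<\kappa(y)$ means
$\forall k\leq n\ \neg Q(y,z_k,u_k)$, which is an $A$-r.e.\ condition.
\end{proof}

\begin{theorem}[{\cite[Thm.~6.12]{FG08}}]\label{thm:delta}
$\Delta\MaxR{A}=\PR^{A'}_\Z$.
\end{theorem}
\begin{proof}
Inclusion $\subseteq$ follows from Prop.~\ref{p:max}, point 2. Inclusion
$\supseteq$ follows from Lemma~\ref{l:normal} and Prop.~\ref{p:max},
point 1.
\end{proof}

\section{Cardinal representations}\label{s:card}

\begin{definition}\label{def:card}
$\card^A$ is the family of functions $\p\mapsto\card(W_\p)$, where $W$ is
an $A$-r.e.\ subset of $\words\times\X$.
\end{definition}

By the parameter theorem, the maps $\p\mapsto W_\p$ are exactly those used
in \cite{FG08}: they send $\p$ to the $A$-r.e.\ set with code $g(\p)$, for
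some total $A$-recursive $g$.

\begin{theorem}\label{thm:card}
$\card^A=\MaxR{A}$ and $\Delta\card^A=\PR^{A'}_\Z$. Therefore
\[
K^A_{\card}\eqct K^A_{\max},\qquad K^A_{\Delta\card}\eqct K^{A'}.
\]
\end{theorem}
\begin{proof}
Apply Prop.~\ref{p:semi}, then Thm.~\ref{thm:delta}.
\end{proof}

\section{Index representations}\label{s:index}

\subsection{The $\ind$ family}

\begin{definition}\label{def:index}
If $R\subseteq\X^2$ is an equivalence relation on a subset of $\X$, i.e.\
is symmetric and transitive, then $\ind(R)\in\N\cup\{\infty\}$ is its
number of classes. For any other $R$, we put $\ind(R)=\infty$. The family
$\ind^A$ consists of the functions $\p\mapsto\ind(E_\p)$, where $E$ is an
$A$-r.e.\ subset of $\words\times\X^2$.
\end{definition}

\begin{theorem}[{cf.\ \cite[Thm.~9.5]{FG08}}]\label{thm:index}
\[
\{F+1:F\in\MaxR{A'}\}\ \subseteq\ \ind^A\ \subseteq\ \MaxR{A'}.
\]
\end{theorem}
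\begin{proof}
\emph{Left inclusion.} Identify $\X$ with $\N^2$ and let $F\in\MaxR{A'}$.
The set $\{(\p,x):x<F(\p)\}$ is $A'$-r.e., so it is the domain of a partial
$A'$-recursive function. Lemma~\ref{l:normal} gives a lower
$A$-semicomputable $\kappa$ such that
\[
\kappa(\p,x)<\infty\ \Leftrightarrow\ x<F(\p).
\]
Set
\begin{gather*}
B_\p=\{(x,k)\in\N^2:k<\kappa(\p,x)\},\qquad
C_\p=\{(x,k)\in\N^2:k\leq\kappa(\p,x)\},\\
E_\p=(B_\p\times B_\p)\ \cup\ \{(a,a):a\in C_\p\}.
\end{gather*}
These sets are $A$-r.e.\ uniformly in $\p$, by Prop.~\ref{p:semi} applied
to $\kappa$ and $\kappa+1$. The relation $E_\p$ is an equivalence on
$C_\p$. Its classes are the singletons $\{(x,\kappa(\p,x))\}$ for
$x<F(\p)$, and $B_\p$ if this set is non empty. If $F(\p)=\infty$, there
are infinitely many classes. Otherwise $\kappa(\p,F(\p))=\infty$, so
$B_\p\neq\emptyset$ and there are $F(\p)+1$ classes.

\medskip\noindent
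\emph{Right inclusion.} Identify $\X$ with $\N$ and let $E$ be $A$-r.e.
Let $L$ be the set of pairs $(\p,x)$ such that
\begin{itemize}
\item either $E_\p$ violates symmetry or transitivity,
\item or $(x,x)\in E_\p$ and $(y,x)\notin E_\p$ for all $y<x$.
\end{itemize}
Since $E$ is $A'$-recursive, $L$ is $A'$-r.e. If $E_\p$ is symmetric and
transitive, $L_\p$ is the set of least elements of its classes. If not,
$L_\p=\N$. In both cases $\ind(E_\p)=\card(L_\p)$, and Prop.~\ref{p:semi}
applies with oracle $A'$.
\end{proof}

\subsection{The complexities of $\ind$ and $\Delta\ind$}

\begin{theorem}\label{thm:Kindex}\leavevmode\\
\textbf{1.} $K^A_{\ind}\eqct K^{A'}_{\max}$.\\
\textbf{2.} $\Delta\ind^A=\PR^{A''}_\Z$. Therefore
$K^A_{\Delta\ind}\eqct K^{A''}$.
\end{theorem}
\begin{proof}
1. Let $U$ be optimal in $\MaxR{A'}$. The function $\max(U-1,0)$ is in
$\MaxR{A'}$ by Prop.~\ref{p:max}, point 1. So Thm.~\ref{thm:index} gives an
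$A$-r.e.\ set $E$ with $\ind(E_\p)=\max(U(\p),1)$. Assign the relation
$E_\p$ to the word $1\p$, and the empty relation to all words not beginning
with $1$. This defines $V\in\ind^A$ with $K_V(0)=0$ and
$K_V(n)\leq K_U(n)+1$ for $n\geq1$. Thus $V$ is optimal in $\MaxR{A'}$,
hence also in its subfamily $\ind^A$.

\noindent 2. Apply $\Delta$ to the inclusions of Thm.~\ref{thm:index}. The
added $1$ cancels, so $\Delta\ind^A=\Delta\MaxR{A'}$. This is
$\PR^{A''}_\Z$ by Thm.~\ref{thm:delta} with oracle $A'$.
\end{proof}

\begin{remark}
A variant in \cite{FG08} lets the code $g(\p)$ of the set or relation be
only partial $A$-recursive. Using the empty set where $g(\p)$ is undefined
extends each function so obtained to a member of $\card^A$ or $\ind^A$. By
Lemma~\ref{l:ext}, the variant has the same complexities, with or without
$\Delta$.
\end{remark}

\section{Functional representations}\label{s:church}

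\subsection{Effective iterators}

\begin{definition}\label{def:functional}
Let $\Phi=(\Phi_\p)_{\p\in\words}$, where each $\Phi_\p$ maps partial
functions $f:\X\to\X$ to partial functions $\X\to\X$. There are three
senses in which $\Phi$ may be called \emph{$A$-effective}
(cf.\ \cite[\S10]{FG08}).
\begin{enumerate}
\item[a.] \emph{Kleene computability.} A machine with oracles $A$ and $f$
computes $\Phi_\p(f)(x)$ from $\p,x$. It diverges if it queries $f$ outside
the domain of $f$.
\item[b.] \emph{Effective continuity.} For some $A$-r.e.\ relation $R$, we
have $\Phi_\p(f)(x)=y$ if and only if $R(\p,\alpha,x,y)$ holds for some
finite $\alpha\subseteq f$.
\item[c.] \emph{Effectiveness on codes.} Only partial $A$-recursive $f$ are
considered, and $\Phi_\p(f)(x)$ is a partial $A$-recursive function of
$\p$, $x$ and a code for $f$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:church}
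Fix one of these senses. An $A$-effective $\Phi$ defines a partial function
$F:\words\to\N$ by
\[
F(\p)=n\ \Leftrightarrow\ \Phi_\p(f)=f^{(n)}\text{ for all }f,
\]
where $f^{(n)}$ is the $n$-th iterate of $f$. These functions form
$\Church^A$. The family $\Z\Church^A$ is defined in the same way, with $f$
restricted to injective functions, $n\in\Z$, and $f^{(-n)}=(f^{-1})^{(n)}$.
\end{definition}

\subsection{The three Church complexities}

\begin{theorem}\label{thm:church}
In each of the senses a, b, c, we have on $\N$
\[
K^A_{\Church}\eqct K^A_{\Z\Church}\eqct K^A_{\Delta\Church}\eqct K^A .
\]
\end{theorem}
\begin{proof}
Identify $\X$ with $\Z$ and let $s(x)=x+1$, an injective total recursive
function. We have $s^{(n)}(0)=n$ for all $n\in\Z$. So the integer $n$ of
Def.~\ref{def:church} is unique, and $F$ is a restriction of
$\p\mapsto\Phi_\p(s)(0)$. This last function is partial $A$-recursive: in
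case a, answer the queries by computing $s$; in case b, search for
$\alpha\subseteq s$ and $y$ with $R(\p,\alpha,0,y)$; in case c, use a fixed
code for $s$. Hence every member of $\Church^A$ or $\Z\Church^A$ has an
extension in $\PR^A_\Z$. By subtraction, so has every member of
$\Delta\Church^A$.

Conversely, given $\varphi\in\PR^A_\N$, let
$\Phi_\p(f)(x)=f^{(\varphi(\p))}(x)$, undefined when $\varphi(\p)$ is.
This is $A$-effective in senses a and c: compute $\varphi(\p)$, then apply
$f$ that many times. For b, let $R(\p,\alpha,x,y)$ mean
$\Phi_\p(\alpha)(x)=y$. When $\varphi(\p)$ is undefined, $\Phi_\p(s)$ is
empty and so is not an iterate of $s$. Thus $\Phi$ defines exactly
$\varphi$. It follows that $\PR^A_\N$ is contained in $\Church^A$, in
$\Z\Church^A$ and, since $\varphi=\varphi-0$, in $\Delta\Church^A$.

Discard the negative values of the above extensions and apply
Lemma~\ref{l:ext} with $\mathcal F=\PR^A_\N$.
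\end{proof}

This completes the proof of Thm.~\ref{thm:main}.

\section{Conclusion}

The least witness accounts for both jumps in Thm.~\ref{thm:main}. A
difference of cardinals recovers the output of a computation with oracle
$A'$ from the \emph{value} of $\kappa$. An index counts the inputs at which
$\kappa$ is \emph{finite}. Using one after the other gives the double jump
of $\Delta\ind$.

We have not revisited the other results of \cite{FG08}, such as the
syntactical complexity of the representations or the exact description of
$\Church^A$ by $\Pi^{0,A}_2$ restrictions. The main theorem does not depend
on them. The hierarchy theorem \cite[Thm.~1.5]{FG08} follows from
Thm.~\ref{thm:main} as it does there, using the strict inequalities of
\cite{BDC,FGmax}.

\begin{thebibliography}{99}
\bibitem{BDC}
V.~Becher, S.~Daicz and G.~Chaitin.
A highly random number.
In \emph{Combinatorics, Computability and Logic (DMTCS'01)}, 55--68.
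Springer, 2001.

\bibitem{BBP}
V.~Brattka, M.~de Brecht and A.~Pauly.
Closed choice and a uniform low basis theorem.
\emph{Ann. Pure Appl. Logic}, 163:986--1008, 2012. arXiv:1002.2800.

\bibitem{church}
A.~Church.
A set of postulates for the foundation of logic (second paper).
\emph{Ann. of Math.}, 34:839--864, 1933.

\bibitem{FG02}
M.~Ferbus-Zanda and S.~Grigorieff.
Church, cardinal and ordinal representations of integers and Kolmogorov
complexity.
Denis Richard's 60th Birthday Conference, 2002. arXiv:0801.0349.

\bibitem{FGmax}
M.~Ferbus-Zanda and S.~Grigorieff.
Kolmogorov complexities $K_{\max}$, $K_{\min}$ on computable partially
ordered sets. arXiv:0801.0351.

\bibitem{FG08}
M.~Ferbus-Zanda and S.~Grigorieff.
Kolmogorov complexity and set theoretical representations of integers, I.
arXiv:0801.0353, 2008. (Statement numbers refer to this version.)

\bibitem{GG}
S.~Gao and P.~Gerdes.
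Computably enumerable equivalence relations.
\emph{Studia Logica}, 67:27--59, 2001.

\bibitem{kolmogorov}
A.~N.~Kolmogorov.
Three approaches to the quantitative definition of information.
\emph{Problems Inform. Transmission}, 1(1):1--7, 1965.

\bibitem{robinson}
R.~M.~Robinson.
Primitive recursive functions.
\emph{Bull. Amer. Math. Soc.}, 53:925--942, 1947.

\bibitem{rogers}
H.~Rogers.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem{russell}
B.~Russell.
Mathematical logic as based on the theory of types.
\emph{Amer. J. Math.}, 30:222--262, 1908.

\bibitem{mude}
A.~Van der Mude.
Computing in the limit. arXiv:1303.4408, 2013.
\end{thebibliography}
\end{document}
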